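\documentclass{elsarticle}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{claim}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\st}{\medskip\noindent}
\newcommand{\Alog}{\mathcal{A}log}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\In}{\mathit{In}}

\begin{document}

\begin{frontmatter}

\title{Vicious Circle Principle and Infinite Circuits:\\
A Computable Paradox with No Hidden Yablo Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct a computable, countably infinite circuit of NOR gates whose
description in $\Alog$ has no answer set and no supported model. The circuit
has no feedback. It also lacks the pattern of Yablo's paradox, a ray dominated
by infinitely many of its own wires. The pattern stays absent when disjoint
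subcircuits with one output each, finite or infinite, are contracted to single
gates. Thus Walicki's kernel conjecture fails for computable digraphs, even if
its hypothesis is imposed on all such contractions. We also show that countable
circuits with these properties represent every Borel family of sets of natural
numbers, and compare the results with earlier work.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The language $\Alog$ of Gelfond and Zhang \cite{GZ} extends Answer Set Prolog
\cite{GL} by aggregates. Its semantics rests on the Vicious Circle Principle
(VCP), which forbids deriving an atom from a set that may contain this atom.
Recursion through aggregates is still allowed, and the main illustration given
in \cite{GZ} is the propagation of signals through a digital circuit. Here is a
version of it.

\begin{example}[Circuits of NOR Gates]\label{ex:nor}
Let a circuit be described by facts $wire(v)$ and $input(u,v)$. The latter says
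that $u$ is an input of the gate with output $v$. If all gates are NOR gates,
one rule defines the signals:
\begin{equation}\label{rule}
on(W) \leftarrow wire(W),\ card\{U : on(U),\, input(U,W)\} = 0.
\end{equation}
If the circuit has no feedback, the rule contains no vicious circle. If the
circuit is also finite, the program has exactly one answer set.
\end{example}

$\Alog$ also allows aggregates on infinite sets, and there the absence of
circles no longer protects us from paradox.

\begin{example}[Yablo's Circuit]\label{ex:yablo}
Let the wires be $0,1,2,\dots$, and let the inputs of $i$ be all $j>i$
\cite{Yablo}. If $i$ is on, all later wires are off, which turns $i+1$ on. Hence
all wires are off, which turns $0$ on. The program has no answer set.
\end{example}

What must be prohibited, besides circles, for a recursive definition to be
satisfiable? The expected answer has been that it is enough to prohibit the
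pattern of Example~\ref{ex:yablo}. This pattern is an infinite path with
infinitely many wires that each send infinitely many otherwise disjoint paths
to it. We call such a path a \emph{Yablo ray}. Walicki \cite{W19} conjectured
that every digraph with no odd cycle and no Yablo ray has a kernel. In our
terms, the program of Example~\ref{ex:nor} would be consistent for every such
circuit. The conjecture is known under restrictions on the number of ends of
the digraph \cite{W19,DW}.

There is a way around the conjecture which says little about the sources of
paradox. A gate with infinitely many inputs can sometimes be simulated by an
infinite chain of auxiliary wires with finitely many inputs. This hides Yablo's
pattern, which reappears as soon as each chain is replaced by a single gate
(Example~\ref{ex:ladder}). A principle of language design should not depend on
whether a set is referred to by one aggregate or by a subprogram. So we ask
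whether every paradoxical circuit without feedback has a Yablo ray \emph{after
some contraction of subcircuits to gates}. We prove the following.

\begin{itemize}
\item There is a computable NOR circuit without feedback whose program has no
answer set, and in which no contraction of disjoint subcircuits with one output
each produces a Yablo ray (Theorem~\ref{th:main}). The construction is explicit
and does not use the axiom of choice.
\item Countable NOR circuits with these two structural properties represent all
Borel families of sets of natural numbers (Theorem~\ref{th:elim}). For
computable circuits of this kind consistency is $\Sigma^1_1$-complete, as it is
for unrestricted ones.
\end{itemize}

Section~\ref{sec:def} defines circuits and their patterns of reference. The
results are stated in Section~\ref{sec:prop}, and the paradox is constructed in
Section~\ref{sec:con}. Section~\ref{sec:comp} discusses related work and
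Section~\ref{sec:concl} concludes. Proofs are in the appendix.

\section{Infinite Circuits in $\Alog$}\label{sec:def}

\subsection{Circuits and Their Programs}

We recall the part of the semantics of \cite{GZ} that we need. The
\emph{aggregate reduct} of a ground program with respect to a set $S$ of
literals drops every rule with an aggregate atom that is false or undefined in
$S$. Each remaining aggregate atom is replaced by the instances of its condition
that hold in $S$. The set $S$ is an \emph{answer set} of the program if it is an
answer set of this reduct. The aggregate $card$ is undefined on infinite sets.

\begin{definition}[Circuit]
A \emph{circuit} consists of a countable set of \emph{wires} and, for every wire
$v$, a set $\In(v)$ of wires, called its \emph{inputs}, and a \emph{gate}
$g_v:\{0,1\}^{\In(v)}\to\{0,1\}$. A \emph{solution} is an assignment $z$ of $0$
and $1$ to the wires such that $z(v)=g_v(z|_{\In(v)})$ for all $v$. The
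\emph{graph} of the circuit has an edge from each wire to each of its inputs.
\end{definition}

In a \emph{NOR circuit} every gate returns $1$ iff all its inputs are $0$. Its
solutions are the characteristic functions of the \emph{kernels} of its graph. A
NOR circuit is \emph{computable} if its wires form a decidable set of numbers
and its input relation is decidable. By $\Pi(C)$ we denote rule (\ref{rule})
together with the facts describing a NOR circuit $C$. A model of a program is
\emph{supported} if each of its atoms is the head of a rule whose body is true
in the model.

\begin{claim}[Answer Sets and Solutions]\label{p:sol}
Let $C$ be a NOR circuit. The answer sets of $\Pi(C)$ coincide with its
supported models. They are the sets consisting of the facts of $\Pi(C)$ and the
atoms $on(v)$ with $z(v)=1$, where $z$ is a solution of $C$.
\end{claim}

\subsection{Patterns of Reference}

All paths are directed and may consist of a single vertex. A \emph{ray} is an
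infinite path $v_0\to v_1\to\cdots$ of distinct vertices, and its \emph{tails}
are the rays $v_i\to v_{i+1}\to\cdots$.

\begin{definition}[Domination]
A vertex $v$ \emph{dominates} a ray $R$ if there are infinitely many paths from
$v$ to $R$ which are pairwise disjoint except for $v$. A \emph{Yablo ray} is a
ray dominated by infinitely many of its own vertices. For rays $Q$ and $R$ we
write $Q\le R$ if there are infinitely many pairwise disjoint paths from $Q$ to
$R$.
\end{definition}

The relation $\le$ is taken from \cite{Zuther}. Note that $v$ does not dominate
$R$ if some finite set not containing $v$ meets every path from $v$ to some
fixed tail of $R$.

The next notion describes the replacement of subcircuits by gates.

\begin{definition}[Packing]
A \emph{packing} of a digraph $G$ is a partition of its vertices into finite or
infinite \emph{parts} $X_w$, each with a \emph{root} $w\in X_w$, such that
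\begin{enumerate}
\item every vertex of $X_w$ is reachable from $w$ inside $X_w$, and
\item every edge entering $X_w$ from another part ends in $w$.
\end{enumerate}
The vertices of the \emph{quotient} are the roots. It has an edge $w\to w'$ if
$w\ne w'$ and $G$ has an edge from $X_w$ to $w'$. We say that $G$ has a
\emph{hidden Yablo pattern} if the quotient of some packing has a Yablo ray.
\end{definition}

Thus the root is the only wire of its part that the rest of the circuit can
read. The partition into singletons is a packing, so an ordinary Yablo ray also
counts as a hidden Yablo pattern.

\begin{example}[A Hidden Yablo Pattern]\label{ex:ladder}
For every finite sequence $s$ of natural numbers take a \emph{module} with wires
$e^s$, $l^s_k$, $m^s_j$ and $q^s_{j,k}$, where $0\le j<k$. Call $j$ a mark of
$s$ if $m^s_j=1$, and write $sj$ for $s$ followed by $j$. The gates are
\begin{align*}
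e^s &= [\,s\text{ has fewer than two marks}\,], &
m^s_j &= \neg q^s_{j,j+1},\\
l^s_k &= e^s\vee[\,s\text{ has two marks below }k\,], &
q^s_{j,k} &= \neg l^{sj}_k\wedge(m^s_k\vee q^s_{j,k+1}).
\end{align*}
Suppose there is a solution. Let $N(s)$ be the second mark of $s$, or $0$ if it
does not exist. Then $l^s_k=1$ iff $k>N(s)$. Hence $j$ is a mark of $s$ iff $s$
has no mark $k$ with $j<k\le N(sj)$. It follows that $s$ has infinitely many
marks, and that its first mark $j$ satisfies $N(s)>N(sj)$. This gives an
infinite descending sequence of natural numbers, so there is no solution.

The graph is acyclic, and only the wires $e^s$ have infinitely many inputs.
Every path from $e^s$ to module $sj$ passes through $m^s_j$, so $e^s$ dominates
only rays with a tail in module $s$. Hence each ray is dominated by at most one
wire. All this remains true when the circuit is rebuilt from NOR gates, since
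$e^s$ is the NOR of the conjunctions $m^s_i\wedge m^s_j$ with $i<j$.

Yablo's pattern, however, is still present. Pack $m^s_j$ together with its
auxiliary wires $q^s_{j,k}$. In the quotient $m^s_j$ has an edge to $m^s_k$ for
every $k>j$.
\end{example}

In this example the ray $Q=q^s_{j,j+1},q^s_{j,j+2},\dots$ takes over the role of
a dominating vertex. If $R$ is a ray through all the wires $m^s_k$, then
$Q\le R$ but not $R\le Q$. Our main definition excludes this too.

\begin{definition}[Tame Circuit]
A digraph, or a circuit with this graph, is \emph{tame} if
\begin{enumerate}
\item[(T1)] it has no cycles,
\item[(T2)] every ray $R$ contains a vertex from which no vertex dominating $R$
is reachable, and
\item[(T3)] $Q\le R$ implies $R\le Q$ for all rays $Q$ and $R$.
\end{enumerate}
\end{definition}

\section{Properties of Tame Circuits}\label{sec:prop}

Proposition~\ref{p:pack} shows that tameness does not depend on how a circuit is
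divided into gates, as long as no gate is unfolded into a part with a ray or a
cycle. Proposition~\ref{p:noyablo} shows that tameness excludes Yablo's pattern.
By a \emph{finitary Yablo minor} we mean disjoint finite sets $B_0,B_1,\dots$
with vertices $r_i\in B_i$ such that, for all $i<j$, some path from $r_i$ to
$r_j$ lies inside $B_i\cup B_j$.

\begin{claim}[Invariance under Packing]\label{p:pack}
Consider a packing of a digraph $G$.
\begin{enumerate}
\item If $G$ is tame, then the quotient is tame.
\item If the quotient is tame and no part contains a cycle or a ray, then $G$ is
tame.
\end{enumerate}
\end{claim}

\begin{claim}[Absence of Yablo's Pattern]\label{p:noyablo}
A tame digraph has no Yablo ray, no hidden Yablo pattern, and no finitary Yablo
minor.
\end{claim}

We can now state the main result.

\begin{theorem}[A Tame Paradox]\label{th:main}
There is a computable tame NOR circuit $H$ without solutions. Hence $\Pi(H)$ has
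no answer set and no supported model.
\end{theorem}

The inconsistency is therefore not peculiar to $\Alog$. It arises under every
semantics whose answer sets are supported models. As a semantic paradox, $H$ is
a list of sentences $S_v$, where $S_v$ says that no $S_u$ with $u\in\In(v)$ is
true.

Once a tame paradox is available, it can do the work of constraints.

\begin{theorem}[Elimination of Circles]\label{th:elim}
For every Borel family $\mathcal B$ of subsets of $\Nat$ there is a tame NOR
circuit $C$ with wires $a_0,a_1,\dots$ such that
$S\mapsto\{i: on(a_i)\in S\}$ is a bijection from the answer sets of $\Pi(C)$
onto $\mathcal B$. If $\mathcal B$ is given by an arithmetical formula, then $C$
can be chosen computable, uniformly in the formula.
\end{theorem}

\begin{corollary}[Expressiveness and Complexity]\label{cor}
\mbox{}
\begin{enumerate}
\item The answer sets of any countable program with finite rules and without
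disjunction or aggregates can be represented as in Theorem~\ref{th:elim}.
\item Consistency of $\Pi(C)$ for computable NOR circuits $C$ is
$\Sigma^1_1$-complete, under a reduction that produces only tame circuits.
\item There is a computable tame NOR circuit $C$ such that $\Pi(C)$ has answer
sets, but no hyperarithmetical one.
\end{enumerate}
\end{corollary}

\section{Construction of the Paradox}\label{sec:con}

We first build a circuit $C_0$ with arithmetically definable gates. The appendix
turns it into a NOR circuit.

As in Example~\ref{ex:ladder}, there is a module for each finite sequence $s$ of
natural numbers. Its wires encode a number $N(s)$, which will exceed $N(si)$ for
some $i$. To avoid domination, only finitely many of the wires encoding $N(s)$
may depend on any one module $si$. Finitely many wires cannot carry an arbitrary
number, and this is the difficulty. Example~\ref{ex:ladder} overcame it by marks
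that refer to all later marks, which we cannot afford. We use instead many
finite sets of marks, each computed downward from its own starting point.

\subsection{Cells and Marks}

We use words over the \emph{plain} letters $0,1,2,\dots$ and the \emph{barred}
letters $\bar0,\bar1,\bar2,\dots$. The empty word is $\varepsilon$, and
juxtaposition denotes concatenation.

A \emph{cell} is a finite word whose first letter is barred. It has a unique
form $c=b\,\bar k\,w$, where $w$ is a possibly empty word of plain letters. The
word $b$, which is a cell or $\varepsilon$, is the \emph{owner} of $c$. The
cells $b\,\bar k\,w$ with fixed $b$ and $k$ form the \emph{block} $[b,k]$. The
\emph{generation} of a cell is the number of its barred letters. Its
\emph{weight} $|c|$ is its length plus the sum of its letters, with bars
ignored. There are finitely many cells of each weight.

Module $s$ has wires $x^s_{c,j}$ and $y^s_{c,r}$, where $c$ is a cell,
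$j\in\Nat$, and $0\le r\le4$. The number $N(s)$ will be defined below from the
wires $y^s_{c,r}$ alone.

Consider any assignment to the wires and fix $s$, which we omit from the
notation where possible.
\begin{itemize}
\item For a plain letter $i$, let $n(i)=N(si)$.
\item For a cell $c$, let $n(c)$ be the second smallest $j$ with $x_{c,j}=1$. If
there are fewer than two such $j$, let $n(c)=0$ and say that $c$ \emph{fails}.
So $c$ fails iff $n(c)=0$.
\item The \emph{top} of a cell $c$ with owner $b$ is
$$t(c)=\min\{\max(i,\,n(bi)) : i\ge|c|\}.$$
\item The set $M(c)\subseteq\{0,\dots,t(c)-1\}$ of \emph{marks} is defined by
downward recursion. A number $j<t(c)$ belongs to $M(c)$ iff $n(cj)$ is smaller
than the least element of $M(c)\cup\{t(c)\}$ above $j$.
\end{itemize}

The gate of $x^s_{c,j}$ returns $1$ iff $j\in M(c)$. This depends only on $t(c)$
and on the numbers $n(ci)$ with $i\ge j$. Accordingly, the inputs of $x^s_{c,j}$
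are
\begin{enumerate}
\item[(a)] all wires $x^s_{ci,m}$ with $i\ge j$;
\item[(b)] if the owner $b$ of $c$ is a cell, all wires $x^s_{bi,m}$ with
$i\ge|c|$;
\item[(c)] if the owner of $c$ is $\varepsilon$, all wires $y^{si}_{d,r}$ with
$i\ge|c|$.
\end{enumerate}

\subsection{An Algorithm for Computing Bounds}

In a solution every block contains a failing cell $f$. Its top can be bounded
in terms of two of the numbers $n(fj)$, and a bound on its top bounds some
$n(bi)$, where $b$ is its owner. If $b$ is a cell, two suitable bounds of this
kind give a bound on $n(b)$. The following functions organize this reasoning. We
fix a uniformly computable enumeration of the blocks' cells.

\begin{tabbing}
00.\ \=aaa\=aaa\=\kill
{\bf function} $Bound(b)$\\
\> {\bf input}: a cell $b$;\\
1.\> $k_1 := Search(b,0)$;\\
2.\> $k_2 := Search(b,k_1)$;\\
3.\> {\bf return} $k_2$;\\[6pt]
{\bf function} $Search(b,k)$\\
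\> {\bf input}: a word $b$ which is a cell or $\varepsilon$, and a number $k$;\\
1.\> $f :=$ the first failing cell of the block $[b,k]$;\\
2.\> $j := 0$;\\
3.\> {\bf repeat twice}\\
4.\>\> $c := fj$;\\
5.\>\> {\bf if} $b$ is a cell and $n(b)<|c|$ {\bf then exit};\\
6.\>\> $j := 1+\max(j,\,Bound(c))$;\\
7.\> {\bf return} $j$;
\end{tabbing}

The instruction {\bf exit} ends the current call $Bound(b)$, which then returns
$|c|$. An evaluation of $n(b)<|c|$ in line 5 is a \emph{test} of $Bound(b)$.
Tests made by the recursive calls in line 6 belong to those calls. Thus
$Bound(b)$ makes at most four tests, and its run does not depend on its caller.
On an arbitrary assignment a run need not halt.

The functions learn about the assignment in only two ways: by asking whether a
cell fails, and by making tests. Five bits per cell are therefore enough to
replay them, and the wires $y^s_{b,r}$ store these bits:
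\begin{itemize}
\item the gate of $y^s_{b,0}$ returns $1$ iff $b$ fails;
\item for $1\le r\le 4$, the gate of $y^s_{b,r}$ returns $1$ iff the run of
$Bound(b)$ exits at its $r$-th test.
\end{itemize}
The run of $Bound(b)$ inspects only cells with prefix $b$. Accordingly, the
inputs of $y^s_{b,r}$ are
\begin{enumerate}
\item[(d)] all wires $x^s_{d,m}$ such that $b$ is a prefix of $d$, including
$d=b$.
\end{enumerate}

It remains to define $N(s)$. The \emph{replay} in module $s$ is the run of
$Search(\varepsilon,0)$ in which each question ``does $d$ fail?'' is answered by
the value of $y^s_{d,0}$, and the $r$-th test of each call $Bound(b)$ is
answered by the value of $y^s_{b,r}$. We let $N(s)$ be the result of the replay
if it halts, and $0$ otherwise. This completes the definition of $C_0$.

\begin{claim}[Descent]\label{p:descent}
In every solution of $C_0$, for every $s$ there is $i$ with $N(s)>N(si)$. Hence
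$C_0$ has no solution.
\end{claim}

\begin{claim}[Tameness of the Construction]\label{p:tame}
The circuit $C_0$ is tame.
\end{claim}

\section{Comparison with Other Approaches}\label{sec:comp}

\subsection{Kernels of Infinite Digraphs}

The use of kernels to describe paradoxes goes back to Cook \cite{Cook}. The
reduction of infinitary formulas to NOR gates in Lemma~\ref{l:nor} is standard;
see \cite{BGW}. By Richardson's theorem \cite{Rich}, a digraph without odd
cycles has a kernel if it is finitely branching or has no rays. Walicki
\cite{W19} proved the same for digraphs with no odd cycles, no Yablo rays and
finitely many ends, and conjectured that the last assumption can be dropped. An
announced proof was withdrawn \cite{W23}. Dyrkolbotn and Walicki \cite{DW}
recently obtained a kernel theorem for countably many ends.

Theorem~\ref{th:main} shows that the restriction on ends cannot be dropped, even
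for computable acyclic digraphs in which no two different ends are comparable.
Here an end is a class of rays related by $\le$ in both directions. Our digraph
has continuum many ends.

\subsection{Dangerous Reference Graphs}

Rabern, Rabern and Macauley \cite{RRM} call a digraph \emph{dangerous} if some
choice of gates on it has no solution, and ask for a description of such
digraphs. Beringer and Schindler \cite{BS} conjectured a description by cycles
and finitary Yablo minors, and Hsiung \cite{Hsiung} found necessary conditions
for arithmetical sentences. The closest negative work is the recent note
\cite{Note} on dangerous digraphs without finitary Yablo minors. We claim no
priority for the failure of that conjecture.

Dangerousness allows arbitrary gates, and so does not by itself yield a
countable digraph without a kernel. In Theorem~\ref{th:main} the gates are fixed
and the wiring is computable. The theorem also covers contractions of infinite
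parts. It does not cover minors formed by first deleting edges and then
contracting infinite sets.

Passing information through wires that each see only a tail of a sequence is
reminiscent of hat guessing \cite{HT}. Sparse sets of marks are a common device
in Borel combinatorics \cite{KST}. We use no results from either area.

\subsection{Consistency of Logic Programs}

Fages \cite{Fages} observed that the acyclic program with rules
$p_i\leftarrow p_{i+1}$ and $p_i\leftarrow not\ p_{i+1}$ has no answer set. That
program has a supported model, which is rejected only because its atoms rest on
an infinite regress. The program $\Pi(H)$ has no supported model at all.

$\Sigma^1_1$-completeness of consistency is known for unrestricted logic
programs \cite{MNR} and for unrestricted computable digraphs \cite{BGW}.
Corollary~\ref{cor} shows that tameness does not lower it.

\section{Conclusion and Future Work}\label{sec:concl}

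We gave a computable recursive definition which is paradoxical, although it
contains no circle and no Yablo pattern, open or hidden in subcircuits with one
output. So for aggregates on infinite sets, adding a ban on these patterns to VCP
does not guarantee consistency. We have not characterized the graphs on which
every circuit with Borel gates has a solution. By Theorem~\ref{th:main}, such a
characterization has to separate some tame graphs from others. It would also be
interesting to know whether our unbounded number of generations of cells can be
replaced by a fixed one.

\section{Appendix}

Here we prove the results in the order in which they depend on each other.

\subsection{Circuits and Packings}

\noindent{\bf Proof of Proposition~\ref{p:sol}.}
Let $S$ be an answer set or a supported model. Then $S$ consists of the facts
and of the atoms $on(v)$ for $v$ in some set $K$ of wires. Consider any $S$ of
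this form, and let $K'$ be the set of wires with no input in $K$.

The body of the instance of (\ref{rule}) for a wire $v$ is true in $S$ iff
$v\in K'$. Hence $S$ is a supported model iff $K=K'$.

For $v\in K'$ no instance of the condition of the aggregate holds in $S$, so the
reduct contains the rule $on(v)\leftarrow wire(v)$. The rules for the other
wires are dropped. Hence $S$ is an answer set iff $K=K'$.

Finally, $K=K'$ says that the characteristic function of $K$ is a solution.
\hfill$\Box$

\st{\bf Proof of Proposition~\ref{p:pack}.}
Fix in every part $X_w$ a spanning tree directed away from $w$. A path or ray of
the quotient \emph{lifts} to a path or ray of $G$ through the same roots, which
follows these trees inside the parts. The lift of a finite path ends in its last
root. Lifts of disjoint paths are disjoint.

A cycle of the quotient lifts to a cycle of $G$. So in both parts of the
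proposition the quotient is acyclic, and a path of $G$ never returns to a part
it has left. The roots of the parts it meets form a path of the quotient, its
\emph{projection}.

Call a ray of $G$ \emph{proper} if it meets infinitely many parts. A proper ray
meets each part in a finite set, and it contains every vertex of its projection
except perhaps the first. Let $Q'$ and $R'$ be proper rays with projections $Q$
and $R$.

\st (1) $Q'\le R'$ iff $Q\le R$.

\st Take infinitely many disjoint paths from $Q'$ to $R'$. A path that meets
$X_w$ either contains $w$ or starts in the finite set $Q'\cap X_w$. So each root
lies on finitely many of the projections, and we can choose infinitely many
disjoint projections one after another. Conversely, lift infinitely many
disjoint paths from $Q$ to $R$ which avoid the first vertices of $Q$ and $R$.

\st (2) If $u\in X_w$ dominates $R'$, then $w$ dominates $R$.

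\st All but finitely many of the paths from $u$ end outside $X_w$. No two of
their projections share a root $w'\ne w$, because both paths would then contain
$w'$.

\st (3) Let $G$ satisfy (T3), let $R'$ be the lift of $R$, and let $w$ dominate
$R$. Then some $u\in X_w$ dominates $R'$.

\st We use the usual star--comb argument \cite{Diestel}. Lift infinitely many
nontrivial paths from $w$ to $R$ which are disjoint except for $w$. The lifts
are disjoint outside $X_w$. Their union is a tree directed away from $w$, which
branches only inside $X_w$. It has infinitely many leaves, all on $R'$, and each
of its vertices leads to a leaf.

If some vertex of the tree has infinitely many children, then it lies in $X_w$
and dominates $R'$. Otherwise, by K\"onig's lemma, the tree contains a ray $P$.
This ray lies in $X_w$, because each path of the tree that leaves $X_w$ is
finite. Every vertex of $P$ leads to a leaf, so paths to leaves branch off $P$
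at infinitely many vertices. Thus $P\le R'$, and $R'\le P$ by (T3). But
$R'\cap X_w$ is finite, and every path to $P$ from outside $X_w$ contains $w$.
This contradiction proves (3).

\st For part 1, (T1) was shown above, and (T3) follows from (1) applied to
lifts. For (T2), let $R'$ be the lift of a ray $R$. Choose a vertex of $R'$ as
in (T2), and a root $r$ on $R'$ after it. If a root $w$ reachable from $r$
dominated $R$, then by (3) some vertex reachable from $r$ in $G$ would dominate
$R'$, contrary to our choice.

\st For part 2, a cycle of $G$ would lie in one part, so (T1) holds. Every ray
of $G$ is proper, so (T3) follows from (1). For (T2), let $R$ be the projection
of a ray $R'$. Choose a vertex of $R$ as in (T2), and let $r$ be the next vertex
of $R$. Then $r$ lies on $R'$. If $u\in X_w$ is reachable from $r$ in $G$, then
$w$ is reachable from $r$ in the quotient. Hence $w$ does not dominate $R$, and
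by (2) $u$ does not dominate $R'$. \hfill$\Box$

\st{\bf Proof of Proposition~\ref{p:noyablo}.}
By (T2), every ray has a tail none of whose vertices dominates it. So there is
no Yablo ray. By Proposition~\ref{p:pack} the same holds in every quotient.

Suppose that sets $B_i$ and vertices $r_i$ form a finitary Yablo minor. By (T1),
the paths from $r_i$ to $r_{i+1}$ together form a ray $R$. Fix $i$. For $j>i$
consider the last vertex in $B_i$ on the path from $r_i$ to $r_j$. Since $B_i$
is finite, this is the same vertex $u$ for infinitely many $j$. After $u$ these
paths lie in different sets $B_j$, so $u$ dominates $R$. Thus a vertex
dominating $R$ is reachable from every $r_i$, contrary to (T2). \hfill$\Box$

\begin{lemma}[Reduction to NOR Gates]\label{l:nor}
Let $C$ be a tame circuit with Borel gates. There is a tame NOR circuit $C'$,
containing the wires of $C$, such that restriction is a bijection from the
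solutions of $C'$ onto those of $C$. If the wires and inputs of $C$ are
decidable and one arithmetical formula $\varphi(v,z)$ defines all its gates,
then $C'$ can be chosen computable, uniformly in these data.
\end{lemma}

\noindent Proof. Write the gate of $v$ as a well-founded formula built from its
inputs by negations and countable disjunctions. Conjoin it with $u\vee\neg u$
for every input $u$, so that every input occurs in it. Express the result by NOR
alone, with a NOR outermost, using $\neg A=\mathrm{NOR}\{A\}$ and
$\bigvee_nA_n=\mathrm{NOR}\{\mathrm{NOR}\{A_n\}_n\}$. Let $v$ stand for the
outermost NOR, and add a new wire for every other occurrence of NOR.

By induction on the formula, the values of the inputs of $v$ determine the
values of the new wires, and the new equation for $v$ is equivalent to the old
one. This gives the bijection. The sets consisting of $v$ and its new wires form
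a packing whose quotient is the graph of $C$. Its parts are trees without rays,
so $C'$ is tame by Proposition~\ref{p:pack}.

In the arithmetical case, obtain the formula from $\varphi(v,z)$ by writing
quantifiers as countable disjunctions and conjunctions. Evaluate the numerical
atoms, and replace $z(u)$ by $0$ when $u\notin\In(v)$. The constants $1$ and $0$
are $\mathrm{NOR}\,\emptyset$ and $\mathrm{NOR}\{\mathrm{NOR}\,\emptyset\}$. A
new wire is named by $v$ and its position in the formula. These names and the
input relation between them are decidable. \hfill$\Box$

\subsection{Correctness of the Algorithm}

In this subsection we fix a solution of $C_0$ and a module $s$. For every cell
$c$ we then have $M(c)=\{j:x_{c,j}=1\}$. In particular $n(c)\le t(c)$.

\begin{lemma}[Properties of Marks]\label{l:marks}
Let $c$ be a cell.
\begin{enumerate}
\item If $c$ does not fail, then $n(ci)<n(c)$ for some $i$. Hence every block
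contains a failing cell.
\item If $d$ is a cell with owner $c$ and $|d|\le n(c)$, then $t(d)<t(c)$.
\item Let $i_1<k_1\le i_2<k_2$, $n(ci_1)<k_1$ and $n(ci_2)<k_2$. Then
$n(c)<k_2$. If $c$ fails, then also $t(c)<k_2$.
\end{enumerate}
\end{lemma}

\noindent Proof.

\st 1. Let $i$ be the least mark of $c$. The next mark is $n(c)$, so
$n(ci)<n(c)$ by the definition of $M(c)$. The cells $c$ and $ci$ lie in the same
block. Hence a cell on which $n$ is least in its block fails.

\st 2. Since $n(c)\ge|d|\ge1$, the cell $c$ does not fail, and $i=n(c)$ is a
mark of $c$. By the definition of $M(c)$ we have $i<t(c)$ and $n(ci)<t(c)$.
Since $i\ge|d|$, it follows that $t(d)\le\max(i,n(ci))<t(c)$.

\st 3. If $t(c)<k_2$, both claims hold. So let $t(c)\ge k_2$, and let
$e\in\{1,2\}$. Suppose no mark lies strictly between $i_e$ and $k_e$. Then the
least element of $M(c)\cup\{t(c)\}$ above $i_e$ is at least $k_e$, which exceeds
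$n(ci_e)$. So $i_e$ is itself a mark. Thus each of the disjoint intervals
$[i_1,k_1)$ and $[i_2,k_2)$ contains a mark. Therefore $c$ does not fail, and
$n(c)<k_2$. \hfill$\Box$

\begin{lemma}[Property of $Search$]\label{l:search}
Suppose that every call $Bound(c)$ made in line 6 of a run of $Search(b,k)$
halts with a result at least $n(c)$. Then this run either exits or returns a
number $j$ such that, for some $i$,
$$k\le i<j \quad\text{and}\quad n(bi)<j.$$
\end{lemma}

\noindent Proof. By part 1 of Lemma~\ref{l:marks}, line 1 finds a failing cell
$f$. Suppose the run does not exit. Let $j_1$ and $j_2$ be the values of $j$
after the two rounds, so that $j_2$ is returned. By line 6 and the assumption,

\st (1) $0<j_1<j_2$, \ $n(f0)<j_1$, \ and \ $n(fj_1)<j_2$.

\st Apply part 3 of Lemma~\ref{l:marks} to $f$, with $i_1=0$, $k_1=i_2=j_1$ and
$k_2=j_2$. Since $f$ fails, (1) gives

\st (2) $t(f)<j_2$.

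\st The owner of $f$ is $b$, and $|f|>k$. By (2) and the definition of $t(f)$,
there is $i\ge|f|$ with $\max(i,n(bi))<j_2$. \hfill$\Box$

\begin{lemma}[Property of $Bound$]\label{l:bound}
For every cell $b$, the run of $Bound(b)$ halts with a result at least $n(b)$.
\end{lemma}

\noindent Proof. We use induction on $t(b)$. Suppose one of the two runs of
$Search$ in $Bound(b)$ calls $Bound(c)$ in line 6. Then $c$ has owner $b$, and
$|c|\le n(b)$ because line 5 did not exit. By part 2 of Lemma~\ref{l:marks},

\st (1) $t(c)<t(b)$.

\st By (1) and the inductive hypothesis, Lemma~\ref{l:search} applies to both
runs. If one of them exits, then $Bound(b)$ returns a number $|c|>n(b)$.
Otherwise there are $i_1$ and $i_2$ such that

\st (2) $i_1<k_1\le i_2<k_2$, \ $n(bi_1)<k_1$, \ and \ $n(bi_2)<k_2$.

\st By (2) and part 3 of Lemma~\ref{l:marks}, the result $k_2$ exceeds $n(b)$.
\hfill$\Box$

\st{\bf Proof of Proposition~\ref{p:descent}.}
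Consider the run of $Search(\varepsilon,0)$ in module $s$. It does not exit,
since $\varepsilon$ is not a cell. By Lemmas~\ref{l:search} and~\ref{l:bound},

\st (1) it returns a number greater than $n(i)=N(si)$ for some $i$.

\st The assignment is a solution. Hence $y_{d,0}=1$ iff $d$ fails. Likewise,
whenever a call $Bound(b)$ makes its $r$-th test, the test succeeds iff
$y_{b,r}=1$. By induction on the number of steps, the replay receives the same
answers as this run and makes the same moves. Therefore

\st (2) the number returned in (1) is $N(s)$.

\st By (1) and (2), $N(s)>N(si)$. This holds for every $s$, so the natural
numbers $N(s)$ have no least member. Hence there is no solution. \hfill$\Box$

\subsection{Tameness of the Construction}

\noindent{\bf Proof of Proposition~\ref{p:tame}.}
We refer to edges by the labels (a)--(d) of Section~\ref{sec:con}. The weight,
generation and block of a wire are those of its cell. The definition of the
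inputs gives the following facts.

\st (1) An edge (c) leads from an $x$-wire of module $s$, of weight at most $i$,
to a $y$-wire of module $si$. All other edges stay in their module and end in
$x$-wires.

\st (2) Edges (a) and (b) increase the weight, since $|ci|>|c|$ and
$|bi|>i\ge|c|$. Edges (d) do not decrease it.

\st (3) An edge (a) extends the cell by one plain letter, and so keeps its block
and generation. An edge (b) leads from a block $[b,k]$ to the block containing
$b$, and so lowers the generation by one.

\st By (1) and (2) there are no cycles, which is (T1). These two facts also give

\st (4) A wire of module $s$ whose weight exceeds $i$ does not reach any module
with prefix $si$.

\st We next describe the rays. Call a ray \emph{outer} if it meets infinitely
many modules. These modules are prefixes of one infinite sequence of numbers,
which we call the \emph{address} of the ray. Call any other ray \emph{inner}. By
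(1) and (3), an inner ray has a tail in one module $s$ which uses only edges
(a). We fix such a tail and call it \emph{straight}. Its cells are
$c_0,c_1,c_2,\dots$, where $c_{p+1}=c_pi_p$ for plain letters $i_p$. The
\emph{address} of the ray consists of $s$ and the infinite word
$c_0i_0i_1\cdots$.

\st\emph{Proof of (T2).} Let $R$ be outer, and let $v$ be any wire. Choose a
prefix $si$ of the address such that $s$ is longer than the module of $v$. A
tail of $R$ lies in modules with prefix $si$. By (1) and (4), every path from
$v$ to this tail contains a wire $y^s_{d,r}$ with $|d|\le i$. There are finitely
many such wires, and $v$ is not one of them. So no wire dominates $R$.

Let $R$ be inner, and let $u$ be the first wire of its straight tail. Suppose
$v$ is reachable from $u$ and dominates $R$. Then $v$ reaches the straight tail.
By (1) and (3), $v$ is an $x$-wire with the same module and generation as $u$,
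and all paths from $v$ to the straight tail use only edges (a). Choose $p$ such
that $c_p$ is longer than the cell of $v$. Every path from $v$ to the tail of
$R$ starting in $c_{p+1}$ has an edge from cell $c_p$ to cell $c_pi_p$. So it
contains one of the wires $x^s_{c_p,j}$ with $j\le i_p$. Again these are
finitely many wires different from $v$, a contradiction.

\st\emph{Proof of (T3).} Let $Q\le R$. Then

\st (5) every wire of $Q$ reaches every tail of $R$.

\st We first show that $Q$ and $R$ have the same address. If $Q$ is outer, then
by (1) and (5) each module of $Q$ is a prefix of some module of $R$. So $R$ is
outer and has the same address.

Let $Q$ be inner, with its straight tail in module $s$ and of generation $g$.
The weights on this tail are unbounded. By (1), (4) and (5), $R$ is inner and
its straight tail lies in module $s$. By (3), the generation $h$ of that tail is
at most $g$.

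Suppose $h<g$. By (3), all wires of module $s$ and generation $h+1$ which are
reachable from the straight tail of $Q$ lie in a single block, say $[b,k]$. Take
a wire of weight $w$ on that tail, and a path from it to the straight tail of
$R$. The last edge (b) of this path starts in $[b,k]$. By (2) it ends in a cell
$bi$ with $i\ge w$. Only edges (a) follow, so $bi$ is a prefix of the infinite
word in the address of $R$. Since $b$ is fixed, this determines $i$. But $w$ can
be arbitrarily large, a contradiction.

Hence $h=g$, and all paths from the straight tail of $Q$ to that of $R$ use only
edges (a). So every cell of the former is a prefix of the infinite word in the
address of $R$. We have shown that

\st (6) $Q$ and $R$ have the same address.

\st It remains to derive $R\le Q$ from (6). Suppose both rays are outer. For
every sufficiently long prefix $si$ of the address, the last wire of $R$ in
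module $s$ has an edge to some $y$-wire of module $si$. By (c) it has an edge to
each of them, and in particular to the first wire of $Q$ in module $si$. These
edges are pairwise disjoint.

Suppose both rays are inner. For all large $p$, each of them has exactly one
wire in the cell $c_p$. The wire of $R$ in $c_p$ has an edge to some $x$-wire of
$c_{p+1}$. By (a) it has an edge to each of them, and in particular to the wire
of $Q$. For even $p$ these edges are pairwise disjoint.

In both cases $R\le Q$. \hfill$\Box$

\subsection{The Main Results}

\noindent{\bf Proof of Theorem~\ref{th:main}.}
The wires and inputs of $C_0$ are decidable. For cells $c$, the numbers $n(c)$
are arithmetical in the assignment. So is the statement that a run of $Bound$ or
a replay reaches a given state. Hence the numbers $N(s)$, the tops and the marks
are arithmetical too, uniformly in $s$ and $c$. Thus one arithmetical formula
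defines all gates of $C_0$.

By Propositions~\ref{p:descent} and~\ref{p:tame}, $C_0$ is tame and has no
solution. Lemma~\ref{l:nor} turns it into a computable tame NOR circuit $H$
without solutions. The claim about $\Pi(H)$ follows from
Proposition~\ref{p:sol}. \hfill$\Box$

\st{\bf Proof of Theorem~\ref{th:elim}.}
For each $i$ take a chain $a_i=a_{i,0}\to a_{i,1}\to\cdots$ of NOR gates with one
input each. It has exactly one solution for each value of $a_i$. Add a wire $ok$
with inputs $a_0,a_1,\dots$, whose gate returns $1$ iff
$\{i:a_i=1\}\in\mathcal B$. Finally add a copy of $H$, and make $ok$ an
additional input of each of its NOR gates.

If $ok=1$, the equations of the copy hold iff all its wires are $0$. If $ok=0$,
they are the equations of $H$ and cannot hold. So the solutions correspond
bijectively to the members of $\mathcal B$.

We check that this circuit is tame. It is acyclic, and every ray either lies in
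the copy of $H$ or has a tail in a chain. No edge enters the copy. Hence, for a
ray $R$ in the copy, (T2) and (T3) follow from the tameness of $H$.

Let $R$ have a tail in the $i$-th chain. Each wire reachable from this tail has
one input and so dominates no ray, which gives (T2). Every path entering the
chain contains $a_i$. Hence $Q\le R$ implies that $Q$ meets the chain. Then $Q$
and $R$ share a tail, and $R\le Q$.

Now apply Lemma~\ref{l:nor} and Proposition~\ref{p:sol}. \hfill$\Box$

\st{\bf Proof of Corollary~\ref{cor}.}
For part 1, enumerate the literals of the program. A consistent set $S$ of
literals is an answer set iff it satisfies every rule and each of its members
has a finite derivation from the reduct with respect to $S$. This condition is
Borel, so Theorem~\ref{th:elim} applies.

For parts 2 and 3 we use two classical facts due to Kleene; see
\cite[Chapter 16]{Rogers}. First, for every $\Sigma^1_1$ set $A\subseteq\Nat$
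there are uniformly computable trees $T_e$ of finite sequences of numbers such
that $e\in A$ iff $T_e$ has an infinite branch. Second, some computable tree has
an infinite branch but no hyperarithmetical one.

The graphs of the infinite branches of a computable tree form an arithmetical
family, uniformly in the tree. Apply Theorem~\ref{th:elim} to this family. The
resulting program is consistent iff the tree has an infinite branch, and each of
its answer sets computes such a branch. This gives part 3 and the hardness in
part 2. Consistency is $\Sigma^1_1$ because being a solution of a computable NOR
circuit is an arithmetical property. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{BS} T.~Beringer, T.~Schindler, A graph-theoretic analysis of the
semantic paradoxes, Bulletin of Symbolic Logic 23 (2017) 442--492.

\bibitem{BGW} M.~Bezem, C.~Grabmayer, M.~Walicki, Expressive power of digraph
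solvability, Annals of Pure and Applied Logic 163 (2012) 200--213.

\bibitem{Cook} R.~T.~Cook, Patterns of paradox, Journal of Symbolic Logic 69
(2004) 767--774.

\bibitem{Diestel} R.~Diestel, Graph Theory, 5th edition, Springer, 2017.

\bibitem{DW} S.~Dyrkolbotn, M.~Walicki, Parity-safe digraphs with countably many
ends are kernel-perfect, arXiv:2611.29786, 2026.

\bibitem{Fages} F.~Fages, Consistency of Clark's completion and existence of
stable models, Methods of Logic in Computer Science 1 (1994) 51--60.

\bibitem{GL} M.~Gelfond, V.~Lifschitz, The stable model semantics for logic
programming, in: Proceedings of ICLP/SLP, 1988, pp.~1070--1080.

\bibitem{GZ} M.~Gelfond, Y.~Zhang, Vicious circle principle and logic programs
with aggregates, arXiv:1808.07050, 2018. Long version of Theory and Practice of
Logic Programming 14 (2014) 587--601.

\bibitem{HT} C.~S.~Hardin, A.~D.~Taylor, The Mathematics of Coordinated
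Inference, Springer, 2013.

\bibitem{Hsiung} M.~Hsiung, Reference digraphs of non-self-referential
paradoxes, Review of Symbolic Logic, published online 2024.

\bibitem{KST} A.~S.~Kechris, S.~Solecki, S.~Todorcevic, Borel chromatic numbers,
Advances in Mathematics 141 (1999) 1--44.

\bibitem{MNR} V.~W.~Marek, A.~Nerode, J.~B.~Remmel, The stable models of a
predicate logic program, Journal of Logic Programming 21 (1994) 129--154.

\bibitem{Note} A note on dangerous digraphs without finitary Yablo minors,
arXiv:2612.14981, 2026.

\bibitem{RRM} L.~Rabern, B.~Rabern, M.~Macauley, Dangerous reference graphs and
semantic paradoxes, Journal of Philosophical Logic 42 (2013) 727--765.

\bibitem{Rich} M.~Richardson, Solutions of irreflexive relations, Annals of
Mathematics 58 (1953) 573--590.

\bibitem{Rogers} H.~Rogers, Theory of Recursive Functions and Effective
Computability, McGraw-Hill, 1967.

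\bibitem{W19} M.~Walicki, Kernels of digraphs with finitely many ends, Discrete
Mathematics 342 (2019) 473--486.

\bibitem{W23} M.~Walicki, There are only two paradoxes, arXiv:2309.03137, 2023
(withdrawn).

\bibitem{Yablo} S.~Yablo, Paradox without self-reference, Analysis 53 (1993)
251--252.

\bibitem{Zuther} J.~Zuther, Ends in digraphs, Discrete Mathematics 184 (1998)
225--244.

\end{thebibliography}

\end{document}
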